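# A SQUARE-ROOT LAW FOR THE CONVEXITY OF CHANCE CONSTRAINTS WITH INTEGER RECOURSE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prékopa's theorem makes a chance constraint convex when the second stage is a linear program with a log-concave right-hand side. We prove that, above a noise threshold, this conclusion survives integrality of the recourse, exactly and at every risk level. The recourse is mixed-integer linear, with integer matrices satisfying a nondegeneracy condition. The random right-hand side is a log-concave vector plus an independent normal vector of covariance $\sigma^2I$, and the first stage shifts the random rows. Let $D$ bound the expected size of the right-hand sides. If $\sigma^2\ge\Lambda D$, where $\Lambda$ depends only on the matrices, then the probability that a recourse exists is log-concave. The result extends to integer first-stage capacities, each at least $\Lambda$, in assignment rows that carry no noise. It therefore applies to a resource planning model of Lodi et al., on which we show that the order $\sqrt D$ of the threshold is best possible. For continuous first-stage decisions we obtain a sampling algorithm that does no first-stage branching.

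**Key words.** Chance constraints; Integer recourse; Log-concavity; Prékopa's theorem; Cutting planes

**AMS subject classifications.** 90C15, 90C11, 52A40

## 1. Introduction

This paper concerns the feasible region of the two-stage chance-constrained problem

$$\min\{cx:\ \Pr(\text{(R) has a solution } y)\ge 1-\alpha,\ x\in X\},\tag{CCP}$$

whose second stage is the mixed-integer system

$$Wy\ge \xi-Tx,\qquad Ey\le b,\qquad y\in\mathbb Z_+^{n_1}\times\mathbb R_+^{n_2}.\tag{R}$$

Here $\xi\in\mathbb R^m$ is a random demand. The $m_0\ge0$ rows $Ey\le b$ are free of noise, and $b$ is either given or part of $x$. We call the probability in (CCP) the *reliability* of $x$.

If $y$ is continuous and $\xi$ has a log-concave law, the reliability is log-concave by Prékopa's theorem [13], so the chance constraint is convex. Integer variables make the individual scenario sets nonconvex, and this argument breaks down. Lodi, Malaguti, Monaci, Nannicini and Paronuzzi [10] treat finitely many scenarios by extending the decomposition of Luedtke [11]. They convexify each scenario and branch on continuous first-stage variables when no cut is available. The quantile cuts studied by Xie and Ahmed [19] need no branching, but are in general only guaranteed to reach the convex hull in the limit. These methods leave open whether the chance constraint itself is nonconvex, or only the scenarios used to approximate it.

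The closest earlier work deals with expected cost. Klein Haneveld, Stougie and van der Vlerk [8] characterize the distributions for which the expected cost of *simple* integer recourse is convex. For general mixed-integer recourse, Romeijnders, Schultz, van der Vlerk and Klein Haneveld [15] construct a convex approximation with an error bound of order $1/\sigma$ for normal data. Refinements and risk-averse versions appear in [9, 16, 17]. For probabilities without integer recourse, Dentcheva, Prékopa and Ruszczyński [5] develop concavity for discrete distributions, and Klartag and Lehec [7] prove a lattice form of the Prékopa–Leindler inequality. We know of no published convexity theorem for the probability that a general mixed-integer system is feasible.

We prove such a theorem. Suppose that $W$ and $E$ are integer and satisfy a nondegeneracy condition (Assumption 3 below). Let $\xi$ be a log-concave vector plus an independent normal vector of covariance $\sigma^2I$, and let $D$ bound $\mathbb E|\xi|$, $|Tx|$ and $|b|$. There is a constant $\Lambda=\Lambda(W,E)$ such that

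$$\sigma^2\ge\Lambda D$$

has two consequences (Theorem 2.6).

- For fixed $b$, the reliability is a log-concave function of $x$. Binary variables and other linear side constraints are allowed, and $\Lambda$ does not depend on $b$.
- If $Ey\le b$ limits the sums of disjoint groups of variables, then $b$ may also be an integer decision with $b\ge\Lambda\mathbf 1$. The reliability is then the restriction of a jointly log-concave function, although these rows contain no noise.

The second statement covers the resource planning model (INT) of [10]. On that model we also show that convexity can fail when $\sigma^2$ is a small multiple of $D$. Thus the threshold lies at a standard deviation of the order of the square root of the system size. In general our $\Lambda$ is not explicit. When there are no noise-free rows, it is polynomial in the dimensions and the largest subdeterminant of $W$.

The proof borrows several ideas. Periodicity of value functions away from the walls of the LP fan goes back to Gomory [6] and is the basis of [15]. Uniform noise removes a period in [8], and we use the multivariate version, a box spline [4]. The variance argument is modelled on Brascamp and Lieb [2], and the deconvolution resembles the Todd operators of [14]. The main new step bounds the nonconvexity remaining near the walls, direction by direction, by the curvature that the same walls give the LP relaxation.

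Section 2 proves the theorem and Section 3 derives the algorithm. Section 4 treats resource planning and the lower bound. Section 5 lists what remains open.

## 2. Log-concavity of the reliability

We write $|\cdot|$ for the Euclidean norm, $B(z,r)$ for an open ball, $\mathbf 1$ for the all-ones vector, and $G$ for a standard normal vector, with density $\phi$. The letters $C$ and $c_0$ denote positive absolute constants that may change from line to line. Let $p(s,b)$ be the probability that (R) has a solution when $-Tx$ is replaced by $s$. We consider two settings.

- **Fixed side constraints (F).** The vector $b$ is fixed, and $Ey\le b$ has a solution in $\mathbb Z_+^{n_1}\times\mathbb R_+^{n_2}$.
- **Variable capacities (V).** We have $m_0\ge1$, the rows of $E$ are 0/1 vectors with disjoint supports, and $b$ ranges over $\mathbb Z^{m_0}_+$.

The values of $b$ allowed in the setting at hand are called *actual*. Let

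$$\Pi=\{(\pi,\rho)\in\mathbb R_+^m\times\mathbb R_+^{m_0}:\ \mathbf 1\cdot\pi=1,\ W^\top\pi\le E^\top\rho\}.$$

Our assumptions are the following:

1. $W$ and $E$ are integer matrices.
2. $\xi=\eta+\sigma G$, where $\sigma>0$ and $\eta$ is independent of $G$ with a log-concave, possibly degenerate, law.
3. In setting (F), the $\pi$-parts of the vertices of $\Pi$ span $\mathbb R^m$. In setting (V), the vertices of $\Pi$ span $\mathbb R^{m+m_0}$.

Assumption 2 includes every normal law with covariance $\succeq\sigma^2I$. In setting (F), Assumption 3 says that the set of demands covered by the LP relaxation contains no line. This holds whenever $\{y\ge0:Ey\le b\}$ is bounded. For resource planning, Assumption 3 is verified in Section 4.

Define the shortfall

$$v(s,b)=\min\{t:\ Wy+t\mathbf 1\ge s,\ Ey\le b,\ y\in\mathbb Z_+^{n_1}\times\mathbb R_+^{n_2}\},$$

so that $p(s,b)=\Pr(v(s+\xi,b)\le0)$. Its LP relaxation is $v_0(s,b)=\max(\pi\cdot s-\rho\cdot b)$, the maximum being over the vertices of $\Pi$. Both functions are nondecreasing in $s$ and increase by $t$ when $t\mathbf 1$ is added to $s$. Hence both are 1-Lipschitz in $s$.

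After splitting $t$ and adding slacks, the problem takes the form

$$\min\{d\cdot y:\ Ay=s,\ Fy=b,\ y\ge0\}.$$

In this section $y\in\mathbb R^N$ denotes the enlarged vector of variables. Let $\Delta$ be the largest absolute subdeterminant of $\hat A=\binom AF$. The polyhedron $\Pi$ is defined by nonnegativity of the reduced costs $\bar d_j=d_j-\pi\cdot A_j+\rho\cdot F_j$.

We use two results of Cook, Gerards, Schrijver and Tardos [3]; see also [12] for the mixed-integer statement. Given an optimal LP solution:

- *(Sensitivity.)* For any other feasible right-hand side at $\ell_\infty$-distance $r$, some optimal LP solution lies within $\ell_\infty$-distance $N\Delta r$ of it.
- *(Proximity.)* If the mixed-integer problem is feasible, one of its optimal solutions lies within $\ell_\infty$-distance $N\Delta$ of it.

In particular, $0\le v-v_0\le2N\Delta$. We also use Prékopa's theorem [13] in the form that convolution with a log-concave law preserves log-concavity, of functions and of laws.

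### 2.1. Periods and walls

For a convex function $g$, the distributional derivative $\partial_u^2g$ is a nonnegative measure. If $g$ is piecewise linear, this measure lives on the walls between pieces. It has surface density $(e\cdot u)^2/|e|$ on a wall across which the gradient jumps by $e$.

**PROPOSITION 2.1.** *For each finite set $\mathcal V\subset\mathbb R^m$ there is $\epsilon>0$ with the following property. If $g(s)=\max_{\pi\in\mathcal V}(\pi\cdot s+c_\pi)$ and $c_\pi,c_{\tilde\pi}\ge g(0)-\epsilon$, then for all $u$*

$$\epsilon\,((\pi-\tilde\pi)\cdot u)^2\le\partial_u^2g\,(B(0,1)).$$

*Proof.* Otherwise there are counterexamples $g_k$ with $\epsilon_k\to0$ and $g_k(0)=0$. Along a subsequence, the pair $\pi,\tilde\pi$ is fixed and $g_k$ converges locally uniformly to a convex function $g$. Both $\pi$ and $\tilde\pi$ are subgradients of $g$ at $0$.

Put $B=B(0,1)$. We have $\nabla^2g_k(B)=\sum_e\theta_{k,e}\,ee^\top$, where $e$ runs over the nonzero differences of elements of $\mathcal V$, and the coefficients are nonnegative and bounded. We may assume $\theta_{k,e}\to\theta_e$. With $H=\sum_e\theta_e\,ee^\top$, it follows that $\nabla^2g_k(B)\succeq H/2$ for large $k$.

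If $Hu=0$, then $\partial_u^2g(B)\le\liminf_k\partial_u^2g_k(B)=0$. So $g$ is affine along $u$ in $B$, and $(\pi-\tilde\pi)\cdot u=0$. Therefore $((\pi-\tilde\pi)\cdot u)^2$ is at most a fixed multiple of $u^\top Hu$ for all $u$. This contradicts $\epsilon_k\to0$. ∎

The next statement says that $v$ is locally periodic in some directions, and that all other directions are detected by nearby walls of $v_0$.

**PROPOSITION 2.2.** *There are a number $\kappa$ and vectors $a^1,\dots,a^k\in\mathbb R^m$ with $\sum_j|a^j|\le\kappa$, depending only on $W$ and $E$, with the following property. Fix an actual $b$, suppress it from the notation, and let $r\ge1$. There are $r_1\in[r,\kappa r]$ and index sets $J_z$, $z\in\mathbb R^m$, such that (i)–(iii) hold, where $P_z$ projects onto the orthogonal complement of $\mathrm{span}\{\mathbf 1,\ a^j\ (j\in J_z)\}$.*

*(i) For $j\in J_z$, the function $v_0$ is constant along $a^j$ in $B(z,r)$, and $v(s+a^j)=v(s)$ whenever $s,s+a^j\in B(z,r)$.*

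*(ii) For all $u$, $\ |P_zu|^2\le\kappa r\,\partial_u^2v_0(B(z,r_1))/\mathrm{vol}\,B(z,r_1)$.*

*(iii) If $\omega>0$ and $\log\omega$ is $1/(\kappa r)$-Lipschitz, then for all $u$*

$$\int|P_zu|^2\omega(z)\,dz\le\kappa r\int\omega\,d(\partial_u^2v_0).$$

*If $m_0=0$, then (i) and (iii) hold with $\kappa=(N\Delta)^C$.*

*Proof.* For each minimal support of a nonzero vector of $\ker F$, choose an integer vector $g\in\ker F$ with that support and $\|g\|_\infty\le\Delta$. Call these vectors circuits. For $m_0=0$ we take the $N$ unit vectors. The list $a^1,\dots,a^k$ consists of the vectors $Ag-(d\cdot g)\mathbf 1$.

Put $t=6N^2\Delta^2r$. Given $z$, let $y$ be the optimal LP solution from the first optimal basis in some fixed order. Define:

- $I=\{j:y_j\ge t\}$;
- $Q$, the nonempty face of $\Pi$ on which $\bar d_j=0$ for all $j\in I$;
- $\bar I\supseteq I$, the set of all $j$ with $\bar d_j=0$ on $Q$.

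Let $J_z$ index the circuits supported in $\bar I$. These circuits span the vectors of $\ker F$ supported in $\bar I$. Moreover, $\pi\cdot u$ is constant on $Q$ if and only if $(u,0)\in\mathrm{span}\{\hat A_j:j\in\bar I\}$, and $u=\mathbf 1$ has this property. Recession directions of $\Pi$ have $\pi=0$. Hence the range of $P_z$ is spanned by the differences $\pi-\tilde\pi$ of $\pi$-parts of vertices of $Q$.

*Part (i).* For $j\in\bar I\setminus I$, LP duality gives

$$\min\{d\cdot g:\ \hat Ag=-\hat A_j,\ g_i\ge0\ (i\notin I)\}=-d_j.$$

Add the $j$th unit vector to a basic optimal solution. The result $h^j$ satisfies $\hat Ah^j=0$, $d\cdot h^j=0$ and $h^j_j\ge1$. It is nonnegative outside $I$, and its entries in $I$ are at most $\Delta$ in absolute value. So $y+\frac t{2N\Delta}\sum_jh^j$ is optimal at $z$, and its entries in $\bar I$ are at least $3N\Delta r$.

By sensitivity and proximity, every $s\in B(z,r)$ has optimal LP and mixed-integer solutions whose entries in $\bar I$ are at least $\Delta$. Adding or subtracting a circuit gives, for $j\in J_z$,

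$$v(s\pm a^j)\le v(s),\qquad v_0(s+\theta a^j)\le v_0(s)\quad(|\theta|\le1).$$

Applying these inequalities at both endpoints proves (i).

*Parts (ii) and (iii).* At a vertex of $Q$ we have

$$v_0(z)-(\pi\cdot z-\rho\cdot b)=\sum_{j\notin I}y_j\bar d_j\le\kappa_1r,$$

where $\kappa_1$ depends only on $W$ and $E$. Let $\mathcal V$ consist of the $\pi$-parts of the vertices of $\Pi$. Apply Proposition 2.1 to $g(s)=v_0(z+r_1s)/r_1$, with $r_1=r\max\{1,\kappa_1/\epsilon\}$. For any two vertices of $Q$, this gives

$$((\pi-\tilde\pi)\cdot u)^2\le\epsilon^{-1}r_1^{1-m}\,\partial_u^2v_0(B(z,r_1)).$$

Since $\Pi$ has finitely many faces, (ii) follows. Integrating (ii) against $\omega$ and enlarging $\kappa$ gives (iii).

*The polynomial bound.* Let $m_0=0$. Then $\Pi$ is a polytope, and at its vertices each $\bar d_j$ is $0$ or lies in $[1/\Delta,2\Delta]$. We may assume that $Q$ is not a point, since otherwise $P_z=0$. Averaging at most $N$ vertices gives a point of $Q$ with $\bar d_j\ge1/(N\Delta)$ for all $j\notin\bar I$. So $Q$ contains a relative ball of radius $(N\Delta)^{-2}$.

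Let the vertices $\pi$ and $\tilde\pi$ minimize and maximize $u$ over $Q$. Write $\tilde\pi-\pi=\sum_e\theta_ee$ with $\theta_e\ge0$, where $e$ runs over the edge vectors of $Q$ at $\pi$. Summing the reduced costs that vanish at $\pi$ gives $\sum_e\theta_e\le2N\Delta^2$. Consequently

$$|P_zu|\le N^3\Delta^4\max_{e\text{ edge of }Q}|e\cdot u|.\tag{2.1}$$

The walls of $v_0$ are the normal cones $N_e$ of the edges of $\Pi$. The point $\sum_{j\in I}y_jA_j$ lies in $N_e$ for every edge $e$ of $Q$. So $z$ is within distance $r_2=N^2\Delta t$ of each of these cones.

Choose $m-1$ independent columns of $A$ in $N_e$, and let $c_e$ be $\sqrt m\,\Delta r_2$ times their sum. By Cramer's rule, translation by $c_e$ maps the $r_2$-neighborhood of $N_e$ into $N_e+[-r_2,r_2]\,e/|e|$. Also $|c_e|\le m^2\Delta^2r_2$. For a polynomial $\kappa$ we have $|c_e|+r_2\le\kappa r$, and then

$$\int_{\mathrm{dist}(z,N_e)\le r_2}\omega\,dz\le6r_2\int_{N_e}\omega\,d\mathcal H^{m-1}.$$

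Multiply by $(e\cdot u)^2$ and sum over the edges of $\Pi$. Together with (2.1) and $|e|\le2$, this gives (iii). ∎

Let $V$ have independent coordinates with a fixed smooth even density on $[-1,1]$, and let $\chi$ be its joint density. From now on $\kappa$ is fixed. We take it large compared with all absolute constants below, and so large that Proposition 2.2 holds (without (ii) if $m_0=0$). We also require:

- $\kappa\ge4N^3\Delta$, and $\int\|\nabla^i\chi\|\le\kappa$ for $i\le2$;
- $|\rho|\le\kappa$ at every vertex of $\Pi$, and $\kappa\ge2^{m+3}$ in setting (V);
- for every unit vector $\mathbf u=(u,\dot b)$, with $\dot b=0$ in setting (F), some vertex of $\Pi$ satisfies

$$|\pi\cdot u-\rho\cdot\dot b|\ge1/\kappa.\tag{2.2}$$

Assumption 3 makes (2.2) possible. For $m_0=0$, it implies that $\Pi$ contains a ball of radius $(N\Delta)^{-2}$ in the hyperplane $\mathbf 1\cdot\pi=1$. In that case $\kappa$ can therefore still be taken polynomial.

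Primes will denote derivatives along a unit vector $\mathbf u$ as above.

### 2.2. Averaging out the periods

Set

$$R=\kappa^7,\qquad r=4\kappa R,\qquad\bar R=\kappa^{11},\qquad\lambda=\kappa^{23}.$$

Let $\beta=\sum_j\vartheta_ja^j$, where the $\vartheta_j$ are uniform on $[-\frac12,\frac12]$. All auxiliary random variables are independent. Let $\mathcal B=\{b\}$ in setting (F), and $\mathcal B=\{b\in\mathbb R^{m_0}:b\ge\kappa^{13}\mathbf 1\}$ in setting (V). Define

$$\tilde v(s,b)=\mathbb E\,v_0(s+RV,b),\qquad\theta=\tilde v/\lambda,\qquad U_0=\log(1+e^\theta),\qquad w=\frac{e^\theta}{1+e^\theta}.$$

The function $\tilde v$ is convex, with $|\nabla_s\tilde v|\le1$ and $\|\nabla_s^2\tilde v\|\le\kappa/R$. For actual $b$, put

$$f(s,b)=\mathbb E\,\frac1{1+\exp(v(s+\beta+RV,b)/\lambda)}.$$

We compare $U=-\log f$ with the convex function $U_0$.

**PROPOSITION 2.3.** *The function $f$ extends smoothly to $\mathbb R^m\times\mathcal B$, where $\tilde v$ is also smooth. The extension satisfies $0<f\le1$, $|\nabla_sU|\le1/\lambda$ and $|f'|,|f''|\le1$. For each $b\in\mathcal B$ and each $\mathbf u$, there is a function $\mathcal P(s)\ge0$ such that, with $\mathcal E=3\kappa^3w\mathcal P/(\lambda R^2)$,*

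$$|U''-U_0''|\le\tfrac14U_0''+\mathcal E,\qquad|\nabla_sU'|^2\le\lambda^{-1}\left(\tfrac54U_0''+\mathcal E\right).\tag{2.3}$$

*Moreover, for every $\omega$ as in Proposition 2.2(iii),*

$$\int\mathcal P\,\omega\,ds\le\kappa^2r\int\tilde v''\,\omega\,ds.\tag{2.4}$$

*Proof.* In Steps 1–3, $b$ is actual and fixed, and $\dot b=0$.

*Step 1: size of the perturbation.* Let $Y_s=v(s+\beta+RV)-\tilde v(s)$, so that $|Y_s|\le4\kappa R$. Treating $w\in[0,1]$ as an independent variable, set

$$\Phi(w,\epsilon)=\frac{e^\epsilon-1}{1+w(e^\epsilon-1)},\qquad h(s,w)=\mathbb E\,\Phi(w,Y_s/\lambda),\qquad\psi=-\frac{\log(1-wh)}w,$$

with $\psi=h$ at $w=0$. Since $(1+e^\theta)/(1+e^{\theta+\epsilon})=1-w\Phi(w,\epsilon)$, we have

$$U(s)=U_0(s)+w(s)\,\psi(s,w(s)).$$

We claim that

$$\|\nabla_s^i\partial_w^j\psi\|\le\varepsilon_0R^{-i}\quad(i+j\le2),\qquad\varepsilon_0=\kappa^3/\lambda.\tag{2.5}$$

Write $\Phi=\epsilon+\Phi_2$, where $|\partial_w^j\partial_\epsilon^i\Phi_2|\le C|\epsilon|^{2-i}$ for $|\epsilon|\le1$. Let $\chi_R$ be the density of $RV$. The mean $\mathbb EY_s$ is the convolution of $\chi_R$ with the function $\mathbb Ev(\cdot+\beta)-v_0$, which is bounded by $2\kappa$. So the linear part of $\Phi$ contributes at most $2\kappa^2/(\lambda R^i)$ to the derivatives of $h$.

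The remaining part of $h$ is

$$\mathbb E_\beta\int\Phi_2\Big(w,\frac{v(z+\beta)-\tilde v(s)}\lambda\Big)\chi_R(z-s)\,dz.$$

On the support of the integrand, the second argument of $\Phi_2$ has $i$th $s$-derivative at most $\bar\epsilon R^{-i}$ for $i=0,1,2$, where $\bar\epsilon=4\kappa R/\lambda$. This part therefore contributes at most $C\kappa\bar\epsilon^2R^{-i}\le\kappa^2/(\lambda R^i)$. Finally, $\psi$ is $h$ times a smooth function of $wh$, and (2.5) follows.

*Step 2: invariance.* For $s\in B(z,1)$, the law of $Y_s$ does not change when $s$ moves along $\mathbf 1$ or along $a^j$, $j\in J_z$. This is clear for $\mathbf 1$. For $a^j$, condition on everything except $\vartheta_j$. By Proposition 2.2(i), $\tilde v$ is constant along $a^j$, while $v$ is sampled uniformly over one full period.

Hence, in the partial derivatives of $\psi$ at $z$, the direction $u$ may be replaced by $P_zu$.

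*Step 3: the inequalities.* We have $U_0''=w(1-w)\theta'^2+w\theta''$. Differentiating $w$ gives $|w''|\le U_0''$ and $w'^2\le wU_0''$. Also

$$(w\psi)''=(\psi+w\psi_w)w''+(2\psi_w+w\psi_{ww})w'^2+2(\psi_u+w\psi_{wu})w'+w\psi_{uu}.$$

Put $\mathcal P(z)=|P_zu|^2$. By (2.5) and Step 2,

$$|(w\psi)''|\le5\varepsilon_0U_0''+\frac{4\varepsilon_0}R\sqrt{w\mathcal PU_0''}+\frac{\varepsilon_0}{R^2}w\mathcal P\le7\varepsilon_0U_0''+\mathcal E.$$

This gives the first inequality of (2.3). It also gives $-M\preceq\nabla_s^2U\preceq M$, where

$$M=\tfrac54\nabla_s^2U_0+3\varepsilon_0R^{-2}wP_z,\qquad\|M\|\le1/\lambda.$$

Therefore $|\nabla_s^2U\,u|^2\le\|M\|\,u^\top Mu$, which is the second inequality.

Since $\int\tilde v''\omega=\int(\omega*\chi_R)\,d(\partial_u^2v_0)$ and $\omega*\chi_R\ge\omega/3$, (2.4) follows from Proposition 2.2(iii). The bound $|\nabla_sU|\le1/\lambda$ holds because $v$ is 1-Lipschitz. With $\|\nabla^2_sU\|\le1/\lambda$, it yields the bounds on $f'$ and $f''$. This settles setting (F).

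*Step 4: variable capacities.* Each row of $F$ now sums a separate group of variables. Select one variable $j_i$ from each group $i$. Call the selection *admissible* at $(z,b)$ if some optimal LP solution has $y_{j_i}\ge\kappa^{13}/(2N)$ for all $i$. Selecting the largest variable in each group gives a selection that is admissible throughout a neighborhood of $(z,b)$.

Let $\Gamma$ have the columns $A_{j_i}$ of an admissible selection. By sensitivity and proximity, each right-hand side within distance $\kappa^{11}$ of $(z,b)$ has optimal solutions in which all selected variables are at least 1. These variables have zero cost. As in Proposition 2.2(i), $v_0$ is then constant along $(A_{j_i},e_i)$ in this ball, and $v$ has this vector as a period. Here $e_i$ is the $i$th unit vector.

For an integer $\hat b$ with $\|b-\hat b\|_\infty\le2$, define

$$f(z,b)=f(\hat z,\hat b),\qquad\hat z=z-\Gamma(b-\hat b).\tag{2.6}$$

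Periodicity shows that this does not depend on $\hat b$. It does not depend on the selection either. Indeed, suppose that two admissible selections use $j\ne l$ in some group. Then $A_j-A_l$ is a local period of $v(\cdot,\hat b)$. It comes from the circuit $e_j-e_l$, which we may take as the one chosen for its support. By the argument of Step 2, $f(\cdot,\hat b)$ is constant along it.

Thus $f$ is well defined and smooth, and it agrees with the original function at integer $b$. The functions $\tilde v$, $U_0$ and $w$ satisfy the same identity (2.6). So derivatives along $\mathbf u$ at $(z,b)$ are derivatives along $\hat u=u-\Gamma\dot b$ at $(\hat z,\hat b)$, and $|\hat u|\le\kappa$. The pointwise claims follow from Step 3, with $\hat b=\lceil b\rceil$ and $\mathcal P(z)=|P_{\hat z}\hat u|^2$.

Finally, since $|RV|\le r_1$,

$$\partial_{\hat u}^2v_0(\cdot,\hat b)\,(B(\hat z,r_1))\le\int_{B(\hat z,2r_1)}\partial_{\hat u}^2\tilde v(s,\hat b)\,ds=\int_{B(z,2r_1)}\tilde v''(s,b)\,ds.$$

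Insert this into Proposition 2.2(ii) and integrate against $\omega(z)$. We obtain (2.4) with the constant $2^{m+3}\kappa r\le\kappa^2r$. ∎

### 2.3. A strictly log-concave comparison function

Let $L$ have density $2^{-m}e^{-\|y\|_1}$, and let $\Theta$ be a standard logistic variable. Set

$$q(s,b)=\mathbb Ef(s+\bar RL,b),\qquad\zeta=\beta+RV+\bar RL+\lambda\Theta\mathbf 1.$$

Then $\mathbb E\exp(|\zeta|/\kappa^{24})\le5/4$, and for actual $b$

$$q(s,b)=\Pr(v(s+\zeta,b)\le0).\tag{2.7}$$

Write $\mathcal K(g)=g'^2-gg''$. A smooth positive function $g$ is log-concave when $\mathcal K(g)\ge0$ in all directions, and conversely at interior points of its domain.

**PROPOSITION 2.4.** *The function $q$ is log-concave on $\mathbb R^m\times\mathcal B$, and $|q|,|q'|,|q''|\le1$. If $D\ge\kappa^{24}$, $|b|\le D$ and $|s|\le\kappa D$, then $q\ge e^{-CD}$ and $\mathcal K(q)\ge e^{-CD}$ at $(s,b)$.*

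*Proof.* The upper bounds are inherited from $f$. Fix $(s,b)$. Let $k$ be the density of $s+\bar RL$, and let $\nu$ be the probability law with density $f(\cdot,b)k/q(s,b)$. Differentiation gives

$$(-\log q)''=\mathbb E_\nu U''-\mathrm{Var}_\nu(U').\tag{2.8}$$

The logarithm of $\omega=wfk$ has Lipschitz constant at most $2/\lambda+\sqrt m/\bar R\le1/(\kappa r)$. Since $w\tilde v''\le\lambda U_0''$, (2.4) yields

$$\mathbb E_\nu\mathcal E\le\frac{3\kappa^5r}{R^2}\,\mathbb E_\nu U_0''=\frac{12}\kappa\,\mathbb E_\nu U_0''\le\tfrac14\mathbb E_\nu U_0''.$$

By (2.3), it follows that

$$\mathbb E_\nu U''\ge\tfrac12\mathbb E_\nu U_0'',\qquad\mathbb E_\nu|\nabla_sU'|^2\le\tfrac3{2\lambda}\mathbb E_\nu U_0''.$$

The product density $k$ satisfies the Poincaré inequality $\mathrm{Var}_k(g)\le4\bar R^2\,\mathbb E_k|\nabla g|^2$ [1]. Apply it to $(g-a)e^{-U/2}$, with the constant $a$ chosen to make the $k$-mean zero. Since $|\nabla_sU|\le1/\lambda$, we get

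$$\|g-a\|_{L^2(\nu)}\le2\bar R\,\|\nabla g\|_{L^2(\nu)}+(\bar R/\lambda)\|g-a\|_{L^2(\nu)}.$$

Hence $\mathrm{Var}_\nu(g)\le16\bar R^2\,\mathbb E_\nu|\nabla g|^2$. Take $g=U'$ and use $\lambda=\kappa\bar R^2$. Then (2.8) gives

$$(-\log q)''\ge\tfrac14\mathbb E_\nu U_0''\ge\frac1{4\lambda^2}\int w(1-w)\,\tilde v'^2\,fk\,dz.\tag{2.9}$$

This proves log-concavity.

For the lower bounds, we find a point $z_0$ with $|z_0|\le6\kappa^2D$ and $|\tilde v'(z_0,b)|\ge1/(2\kappa)$. Take a vertex satisfying (2.2).

In setting (F), we may assume $\pi\cdot u\ge1/\kappa$. Then $\tilde v(tu)\ge t/\kappa-\kappa D$ for $t\ge0$, while $\tilde v(0)\le2\kappa D$. The mean value theorem on $[0,6\kappa^2D]$ supplies $z_0$.

In setting (V), the columns of $\hat A$ with zero reduced cost at this vertex span $\mathbb R^{m+m_0}$. In particular, they meet every group. Choose $y$ supported on these columns, with $Fy=b$ and with all these entries in $[\kappa^{13}/N,D]$. Put $z_0=Ay$. Every right-hand side within distance $\kappa^{12}$ of $(z_0,b)$ is a nonnegative combination of the same columns. So $v_0$ is linear there, and $\tilde v'(z_0,b)=\pi\cdot u-\rho\cdot\dot b$.

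Since $|\nabla_s\tilde v'|\le\kappa^2/R$, we have $|\tilde v'|\ge1/(4\kappa)$ on $B(z_0,1)$. On this ball $|\theta|\le D$ and $|U-U_0|\le1$. Hence $w$, $1-w$ and $f$ are at least $e^{-CD}$ there. The same bound holds for $k$ on the ball, for the volume of the ball, and for $(\kappa\lambda)^{-2}$. The claims follow from $q=\int fk$, from (2.9), and from $\mathcal K(q)=q^2(-\log q)''$. ∎

### 2.4. Finding $\zeta$ inside a normal vector

By Cramér's theorem, $\zeta$ cannot be an independent summand of a normal vector. It is one up to a very small error, and the other summand can be chosen log-concave.

**PROPOSITION 2.5.** *Let $Z$ be a random vector in $\mathbb R^m$ with $\mathbb Ee^{\tau|Z|}\le5/4$, where $\tau\ge Cm$. There is an independent log-concave vector $\eta_1$ such that the total variation distance between $Z+\eta_1$ and $G$ is at most $e^{-c_0\tau^2}$.*

*Proof.* Let $M(t)=\mathbb Ee^{t\cdot Z}$. For $t\in\mathbb C^m$ with $|t|\le\tau$, we have $|M-1|\le1/4$, so $|1/M-1|\le1/3$. By Cauchy's estimate, the homogeneous terms of the expansion $1/M=1+\sum_{j\ge1}S_j$ satisfy

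$$|S_j(t)|\le\tfrac13(|t|/\tau)^j.$$

Put $k=\lfloor\tau^2/128\rfloor$ and $S=1+\sum_{j\le k}S_j$. Define

$$\psi=S(-\nabla)\phi=H\phi,\qquad H(x)=\mathbb E\,S(x+iG).$$

We use the moment bound $(\mathbb E|G|^j)^{1/j}\le\sqrt{m+j}$, which is at most $\tau/8$ for $j\le k+1$.

For complex $x$ with $|x|\le\tau/8$, it gives $|H-1|\le\frac13\sum_j4^{-j}\le1/9$, so $|\log H|\le1/8$. Cauchy's estimate then gives $\|\nabla^2\log H\|\le64/\tau^2<1$ on the real ball $B=B(0,\tau/16)$. Thus $\psi$ is positive and log-concave on $B$. Let $\eta_1$ have density $\psi_1=\psi1_B/\int_B\psi$.

The moment bound in dimension $2m$ gives $\|H\|_{L^2(\phi)}\le2$. Hence

$$\int_{B^c}|\psi|\le2\Pr(G\notin B)^{1/2}\le e^{-c_0\tau^2}.$$

As $\int\psi=1$, we get $\|\psi_1-\psi\|_1\le e^{-c_0\tau^2}$.

The Fourier transform of $\mathbb E\psi(\cdot-Z)-\phi$ is $(M(it)S(it)-1)e^{-|t|^2/2}$. For real $t$ we have $|M(it)|\le1$, and therefore

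$$|M(it)S(it)-1|\le3(2|t|/\tau)^{k+1}.$$

To see this, sum the tail of the series when $|t|\le\tau/2$, and bound $S$ term by term otherwise. Fourier inversion and the moment bound give $\|\mathbb E\psi(\cdot-Z)-\phi\|_\infty\le3\cdot4^{-k-1}$. The total variation distance is thus

$$\int\big(\phi-\mathbb E\psi_1(\cdot-Z)\big)_+\le\Pr(G\notin B)+3\tau^m4^{-k-1}+\|\psi_1-\psi\|_1\le e^{-c_0\tau^2}.\qquad∎$$

### 2.5. The square-root law

We now have curvature of order $e^{-CD}$ and an error that is exponentially small in $\sigma^2$. It remains to carry the curvature through the convolution and compare the two.

**THEOREM 2.6.** *Under Assumptions 1–3 there is a constant $\Lambda$, depending only on $W$ and $E$, with the following property. Suppose that $\mathbb E|\xi|\le D$ and $\sigma^2\ge\Lambda D$.*

*(a) In setting (F), if $|b|\le D$, then $p(\cdot,b)$ is log-concave on $\{|s|\le D\}$.*

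*(b) In setting (V), there is a log-concave function on $\{|s|\le D\}\times\{b\in\mathbb R^{m_0}:b\ge\Lambda\mathbf 1,\ |b|\le D\}$ that equals $p(s,b)$ whenever $b$ is integer.*

*If $m_0=0$, one may take $\Lambda=(N\Delta)^C$.*

*Proof.* Let $\Lambda=\kappa^{49}$. By the symmetry of $G$, we have $D\ge\mathbb E|\xi|\ge\sigma\mathbb E|G|\ge\sigma/2$. Hence $\sigma\ge\Lambda/2$ and $D\ge\Lambda/4$. Put $\mathcal B_D=\{b\in\mathcal B:|b|\le D\}$.

*Step 1: approximation.* Write $\sigma G=\sigma_1G_1+\sigma_1G_2$ with $\sigma_1=\sigma/\sqrt2$. Apply Proposition 2.5 to $\zeta/\sigma_1$, with $\tau=\sigma_1/\kappa^{24}$, and rescale. We obtain a log-concave $\eta_1$ such that $\zeta+\eta_1$ is within total variation distance

$$\delta=e^{-c_0\kappa D}$$

of $\sigma_1G_1$. The vector $\bar\eta=\eta+\eta_1+\sigma_1G_2$ is log-concave. For a function $g$, write $\bar g(s,b)=\mathbb Eg(s+\bar\eta,b)$.

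Let $b$ be actual. By (2.7), the error $p-\bar q$ is the convolution of a function bounded by $\delta$ with the density of $\sigma_1G_2$. Its $s$-derivatives of order at most two are therefore bounded by $\delta$. In setting (V), extend the error to real $b$ by placing a fixed smooth bump of radius $1/2$ and height 1 at each integer point of $\mathcal B$. In either setting we obtain a function $\varrho$ with

$$|\varrho|,|\varrho'|,|\varrho''|\le C\delta,\qquad p=\bar q+\varrho\quad\text{at actual }b\in\mathcal B.$$

*Step 2: curvature of $\bar q$.* Fix a direction $\mathbf u$ and a point $\mathbf x=(s,b)$ with $|s|\le D$ and $b$ in the relative interior of $\mathcal B_D$. Put $\ell=\kappa D/3$. Since $\bar\eta+\zeta$ is within distance $\delta$ of $\xi$, and $\mathbb E|\zeta|\le D$,

$$\mathbb E\min\{1,|\bar\eta|/\ell\}\le\delta+6/\kappa.\tag{2.10}$$

In particular, $|\bar\eta|\le\ell$ with probability at least $1/2$. Proposition 2.4 then gives $\bar q(\mathbf x)\ge e^{-CD}$.

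Let $\chi_0$ be a fixed smooth radial cutoff, equal to 1 on the unit ball and to 0 outside radius 2. Put $g_i(\mathbf y)=(\mathbf u\cdot\mathbf y)^i\chi_0(\mathbf y)$ for $i=0,1,2$. These functions have derivatives of order at most three bounded by $C$. By (2.10), the matrix

$$\Big(\mathbb E\,\partial_{\mathbf u}^jg_i\big((\bar\eta,0)/\ell\big)\Big)_{0\le i,j\le2}$$

is within $C/\kappa$ of $\mathrm{diag}(1,1,2)$. So some combination $g$ of the $g_i$, with coefficients at most $C$ in absolute value, has expected derivatives $0,0,1$ for $j=0,1,2$.

Set $h(\mathbf y)=\epsilon\,g((\mathbf y-\mathbf x)/\ell)$. This function vanishes unless $|s|\le\kappa D$, and $|\mathcal K(q+h)-\mathcal K(q)|\le C\epsilon$ in every direction. By Proposition 2.4, we can choose $\epsilon=e^{-CD}$ so that $q+h$ is positive and log-concave on $\mathbb R^m\times\mathcal B_D$. By Prékopa's theorem, $\bar q+\bar h$ is log-concave as well.

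At $\mathbf x$ we have $\bar h=\bar h'=0$ and $\bar h''=\epsilon/\ell^2$. Therefore

$$0\le\mathcal K(\bar q+\bar h)=\mathcal K(\bar q)-\bar q\,\epsilon/\ell^2.$$

Hence $\mathcal K(\bar q)\ge e^{-CD}$ at $\mathbf x$. By continuity, this holds on all of $\{|s|\le D\}\times\mathcal B_D$.

*Step 3: comparison.* Since $|\bar q|,|\bar q'|,|\bar q''|\le1$, both $\bar q+\varrho$ and $\mathcal K(\bar q+\varrho)$ are at least $e^{-CD}-Ce^{-c_0\kappa D}$ on this convex set. This number is positive because $\kappa$ is large. So $\bar q+\varrho$ is log-concave there, and it equals $p$ at every actual $b$. ∎

## 3. An algorithm without first-stage branching

Consider setting (F), with $X$ compact and convex and with $|Tx|\le D$ on $X$. Given a budget $c^*$, let

$$Z=\{-Tx:\ x\in X,\ cx\le c^*\}.$$

The algorithm below tests whether this budget suffices, up to a tolerance $\gamma$ on the risk. Bisection on $c^*$ then handles the objective. We assume that $\eta$ can be sampled, and we suppress $b$. Evaluating $v$ means solving one single-scenario mixed-integer program. Put $H=D/(\gamma\sigma)$.

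**Algorithm 3.1.** Start from any $z\in Z$ and repeat the following steps at most $\lfloor(192H)^2\rfloor+1$ times.

1. Draw $M$ samples of $v(z+\xi)$. Let $t$ be their empirical $(1-\alpha-\gamma/2)$-quantile.
2. If $t\le0$, return a point $x\in X$ with $cx\le c^*$ and $-Tx=z$.
3. Draw $M$ new samples $\xi^k=\eta^k+\sigma G^k$, and set $g=\frac1{M\sigma}\sum_kG^k\,1[v(z+\xi^k)\le t]$.
4. Replace $z$ by its projection onto $\{s\in Z:g\cdot(s-z)\ge\gamma/32\}$.

If $Z$ or the set in step 4 is empty, or if the iterations run out, report that the budget is insufficient.

**PROPOSITION 3.1.** *Let Assumptions 1–3 hold, with $\mathbb E|\xi|\le D$, $|b|\le D$ and $\sigma^2\ge3\sqrt m\,\Lambda D$. Let $\alpha\le1/2$, $0<\gamma\le1/4$ and $0<\delta<1/2$, and take $M=\lceil C(m+H^2\log(H/\delta))\rceil$. With probability at least $1-\delta$, the algorithm does one of the following:*

- *it returns $x\in X$ with $cx\le c^*$ and reliability at least $1-\alpha-\gamma$;*
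- *it correctly reports that (CCP) has no solution of cost at most $c^*$.*

*It solves $O(H^2M)$ scenario problems.*

*Proof.* The distribution function of $v(z+\xi)$ is $t\mapsto p(z-t\mathbf 1)$, which is continuous. Given $z$ and $t$, the vector $g$ has mean $\nabla p(z-t\mathbf 1)$. If some $z^*\in Z$ has $p(z^*)\ge1-\alpha$, fix one.

Standard concentration bounds [18] show that, with probability at least $1-\delta$, every iteration satisfies

$$|p(z-t\mathbf 1)-(1-\alpha-\gamma/2)|\le\gamma/4,\qquad|g|\le3/\sigma,$$

and, if $z^*$ exists, $|(g-\mathbb Eg)\cdot(z^*-z)|\le\gamma/32$. The bound on $|g|$ holds because the matrix of the $G^k$ has norm at most $3\sqrt M$. The last bound concerns an average of subgaussian variables with parameter $O(D/\sigma)$.

A returned point satisfies $p(z)\ge p(z-t\mathbf 1)\ge1-\alpha-\gamma$.

Now suppose that $z^*$ exists and $t>0$. Put $p_0=p(z-t\mathbf 1)$ and $p_1=p(z^*-t\mathbf 1)$. Then $1/4\le p_0\le1-\alpha-\gamma/4$ and $p_1\ge1-\alpha$. Monotonicity of $p$ forces $t<2D$, so both points have norm at most $3\sqrt mD$. Theorem 2.6(a), applied with this radius, gives

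$$\nabla p(z-t\mathbf 1)\cdot(z^*-z)\ge p_0\log(p_1/p_0)\ge\gamma/16.$$

So $z^*$ satisfies the cut. The projection moves $z$ by at least $\gamma\sigma/96$, and hence decreases $|z-z^*|^2$ by at least $(\gamma\sigma/96)^2$. This can happen at most $(192H)^2$ times. ∎

## 4. Application: resource planning

In model (INT) of [10], which is derived from the staffing problem of [11], resource $i$ is activated at level $x_i$ and serves customer type $j$ at rate $\mu_{ij}\in\mathbb Z_+$. A demand $\xi$ can be met if the system

$$\sum_i\mu_{ij}y_{ij}\ge\xi_j\quad\forall j,\qquad\sum_jy_{ij}\le x_i\quad\forall i,\qquad y_{ij}\in\mathbb Z_+\tag{INT}$$

has a solution. Only $\lfloor x\rfloor$ matters, so we take $x$ integer.

### 4.1. Convexity

**COROLLARY 4.1.** *Suppose that the rate vectors $(\mu_{ij})_j$ of the resources are nonzero and pairwise nonproportional. There is a constant $\Lambda=\Lambda(\mu)$ with the following property. Let $\xi$ satisfy Assumption 2, with $\mathbb E|\xi|\le D$ and $\sigma^2\ge\Lambda D$. Then, for every $\alpha$, the integer vectors $x\ge\Lambda\mathbf 1$ with $|x|\le D$ that satisfy the chance constraint are exactly the integer points of a convex set.*

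*Proof.* A resource with only one positive rate may be assigned entirely to that customer type, so we move it into the term $Tx$. If no resource remains, Theorem 2.6(a) applies. Otherwise we are in setting (V), and only Assumption 3 needs to be checked. In both cases we apply the theorem with $D$ multiplied by $\max\{1,\|T\|\}$.

Let $\rho_i(\pi)=\max_j\mu_{ij}\pi_j$. For $\pi$ in the unit simplex, $(\pi,\rho(\pi))$ is the smallest point of $\Pi$ above $\pi$. It is therefore a convex combination of vertices. So, if $(u,-\dot b)$ is orthogonal to all vertices, then

$$\pi\cdot u=\sum_i\dot b_i\,\rho_i(\pi)\qquad\text{for all }\pi>0.$$

Suppose $\dot b\ne0$. Among the resources with $\dot b_i\ne0$, choose $i$ whose support $I=\{j:\mu_{ij}>0\}$ is maximal. Note that $|I|\ge2$. Take $\pi>0$ with $\mu_{ij}\pi_j=1$ for $j\in I$. Form the mixed difference of the identity in the variables $\pi_j$, $j\in I$, with small steps $\epsilon\pi_j$.

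The left side contributes $0$, and $\rho_i$ has mixed difference $\pm\epsilon$. Every other $\rho_l$ with $\dot b_l\ne0$ is locally independent of some $\pi_j$, $j\in I$, by maximality and nonproportionality. It therefore contributes $0$, and we have a contradiction. Hence $\dot b=0$, and then $u=0$. ∎

In this range, every integer plan that violates the chance constraint can be separated from all feasible plans by one linear inequality. Resources fixed at zero may be deleted before the corollary is applied.

### 4.2. The threshold is sharp

Take two customer types and three resources, with rate vectors $(2,2)$, $(1,0)$ and $(0,1)$. This instance satisfies the hypothesis of Corollary 4.1 on the rates.

**PROPOSITION 4.2.** *Let $\sigma\ge1$, and let $M\ge C\sigma^2$ be an even integer. There are a normal demand with covariance $\sigma^2I$ and mean within distance 3 of $(2M,2M)$, and a risk level $\alpha$, such that $(M,M,M)$ and $(M,M-2,M+2)$ satisfy the chance constraint while their midpoint does not.*

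*Proof.* Put $\tau=\sigma/2$ and consider the 1-periodic function

$$g(t)=\Pr\big(\lceil t+\tau G_1\rceil+\lceil-t+\tau G_2\rceil\le0\big).$$

The variables $S=-\tau(G_1+G_2)$ and $Z=\tau(G_1-G_2)/2$ are independent. With $Y=t-S/2+Z$, the event reads $\lceil Y\rceil-Y\le S$. Integrating over one period gives

$$\hat g:=\int_0^1g(t)e^{2\pi it}\,dt=e^{-\pi^2\tau^2}\,\mathbb E\Big[\frac{\sin\pi S}\pi\,1_{0\le S\le1}\Big]\ge e^{-C_1\sigma^2},$$

where $C_1$ is an absolute constant.

The function $g(t)-g(t+\frac12)$ has first Fourier coefficient $2\hat g$ and changes sign under a shift by $\frac12$. So some $t_0\in[0,1)$ satisfies

$$g(t_0)=g(t_0+1)\ge g(t_0+\tfrac12)+2\hat g.$$

Let the mean demand be $(2M+2t_0,\,2M-2t_0)$. Consider $x=(M,M-k,M+k)$ for $k=0,1,2$, and put $t=t_0+k/2$. The demands left for the first resource, divided by 2, are $M/2+t+\tau G_1$ and $M/2-t+\tau G_2$. When both are positive, (INT) is feasible exactly on the event defining $g(t)$.

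The reliability therefore differs from $g(t)$ by at most $2\exp(-(M-4)^2/(2\sigma^2))$. This is less than $\hat g/2$ when $M\ge C\sigma^2$. Choose $1-\alpha=g(t_0)-\hat g$. ∎

The capacity of the first resource is the same at all three points. So the example shows that the order $\sqrt D$ cannot be lowered in either part of Theorem 2.6.

*Remark 4.3.* Integrality still matters above the threshold. In the example, when both remaining demands are positive, the LP relaxation is feasible exactly when $S\ge0$. Moreover,

$$\tfrac12-\int_0^1g\,dt=\mathbb E[(1-S)1_{0\le S\le1}]\ge c_0/\sigma.$$

Hence, for $\sigma\ge2$ and $M\ge C\sigma\sqrt{\log\sigma}$, the relaxation overestimates the reliability by at least $c_0/\sigma$ for a suitable mean. This range includes instances with $\sigma^2\ge\Lambda D$.

## 5. Conclusions and future work

For fixed nondegenerate integer matrices and normal demands, a chance constraint with mixed-integer linear recourse becomes exactly convex once the smallest variance exceeds a constant times the size of the system. This order is best possible. The result concerns the underlying distribution: a sampled version with finitely many scenarios, as solved in [10], can still be nonconvex.

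Several restrictions remain. We have not treated the nonlinear convex recourse allowed in [10], random matrices, or the model (BIN) of that paper, in which demands enter the coefficients. Variable capacities must be at least $\Lambda$. Our constants are far too large for numerical use, and we do not know whether $\Lambda$ stays polynomial when there are noise-free rows. Finding its true size for staffing and network matrices is the natural next step.

## REFERENCES

[1] S. Bobkov and M. Ledoux, *Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution*, Probability Theory and Related Fields, 107 (1997), pp. 383–400.

[2] H. J. Brascamp and E. H. Lieb, *On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation*, Journal of Functional Analysis, 22 (1976), pp. 366–389.

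[3] W. Cook, A. M. H. Gerards, A. Schrijver, and É. Tardos, *Sensitivity theorems in integer linear programming*, Mathematical Programming, 34 (1986), pp. 251–264.

[4] C. de Boor, K. Höllig, and S. Riemenschneider, *Box Splines*, Springer, 1993.

[5] D. Dentcheva, A. Prékopa, and A. Ruszczyński, *Concavity and efficient points of discrete distributions in probabilistic programming*, Mathematical Programming, 89 (2000), pp. 55–77.

[6] R. E. Gomory, *Some polyhedra related to combinatorial problems*, Linear Algebra and its Applications, 2 (1969), pp. 451–558.

[7] B. Klartag and J. Lehec, *Poisson processes and a log-concave Bernstein theorem*, Studia Mathematica, 247 (2019), pp. 85–107.

[8] W. K. Klein Haneveld, L. Stougie, and M. H. van der Vlerk, *Simple integer recourse models: convexity and convex approximations*, Mathematical Programming, 108 (2006), pp. 435–473.

[9] A. Kryeziu, *Residual centering and error bounds for convex approximation of mixed-integer recourse*, arXiv:2608.00245, 2026.

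[10] A. Lodi, E. Malaguti, M. Monaci, G. Nannicini, and P. Paronuzzi, *A solution algorithm for chance-constrained problems with integer second-stage recourse decisions*, manuscript.

[11] J. Luedtke, *A branch-and-cut decomposition algorithm for solving chance-constrained mathematical programs with finite support*, Mathematical Programming, 146 (2014), pp. 219–244.

[12] J. Paat, R. Weismantel, and S. Weltge, *Distances of optimal solutions of mixed-integer programs*, arXiv:1801.08751, 2018.

[13] A. Prékopa, *On logarithmic concave measures and functions*, Acta Scientiarum Mathematicarum, 34 (1973), pp. 335–343.

[14] A. V. Pukhlikov and A. G. Khovanskii, *A Riemann–Roch theorem for integrals and sums of quasipolynomials over virtual polytopes*, St. Petersburg Mathematical Journal, 4 (1993), pp. 789–812.

[15] W. Romeijnders, R. Schultz, M. H. van der Vlerk, and W. K. Klein Haneveld, *A convex approximation for two-stage mixed-integer recourse models with a uniform error bound*, SIAM Journal on Optimization, 26 (2016), pp. 426–447.

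[16] E. R. van Beesten and W. Romeijnders, *Convex approximations for two-stage mixed-integer mean-risk recourse models with conditional value-at-risk*, Mathematical Programming, 181 (2020), pp. 473–507.

[17] E. R. van Beesten and W. Romeijnders, *Parametric error bounds for convex approximations of two-stage mixed-integer recourse models with a random second-stage cost vector*, arXiv:2206.01605, 2022.

[18] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[19] W. Xie and S. Ahmed, *On quantile cuts and their closure for chance constrained optimization problems*, Mathematical Programming, 172 (2018), pp. 621–646.
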